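\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathtools,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\vpi}{\bm{\pi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\PLS}{\mathsf{PLS}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\CLS}{\mathsf{CLS}}

\title{The Complexity of Nash Policies in\\ Constrained Markov Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
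\maketitle

\begin{abstract}
Constrained Markov potential games (CMPGs) describe agents that share an environment and must respect safety or budget constraints. Strong duality fails in these games, which leaves open when constraints can be traded for an unconstrained equilibrium problem, as primal-dual methods attempt. We answer this by classifying the complexity of computing an $\eps$-Nash policy, with $\eps$ given in binary. If the agents are only given a strictly feasible policy, the problem is $\PLS$-hard, and a natural relaxation is $\PLS$-complete. If Slater's condition holds for every agent, it is $\CLS$-complete. The hard games are tabular, have two agents with a common reward who interact in a single state, and use five and four constraints, respectively. The equilibria sought by primal-dual methods with shared multipliers are $\CLS$-hard to find with just two constraints. Thus a polynomial-time reduction to unconstrained games exists under Slater's condition, and none exists without it unless $\PLS\subseteq\PPAD$. The proofs rest on a property of ordinary Markov decision processes: with two price parameters in the reward, their optimal policies can evaluate the gradient of any efficiently computable smooth function.
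\end{abstract}

\section{Introduction}

In multi-agent reinforcement learning, several agents act in one environment and each pursues its own reward. Markov potential games \citep{leonardos} are among the few such models in which Nash policies are within reach, because every unilateral improvement raises a common potential. Vehicles and wireless transmitters, however, also have to respect limits on collisions or power.

\citet{alatur} introduced \emph{constrained Markov potential games} (CMPGs) for such problems. They showed that coordinate ascent from a feasible policy reaches an $\eps$-Nash policy in $O(nH/\eps)$ rounds, for $n$ agents and horizon $H$. They also showed that strong duality fails, and asked under which conditions primal-dual methods can still work.

A duality gap does not settle this question, since it concerns one relaxation of the global optimization problem. There are also reasons to expect a fast algorithm. With a common reward, the unconstrained game is solved exactly by dynamic programming. Its Lagrangian dual is a linear program, and so is each constrained best response. One might hope to combine these subroutines into a method whose running time is polynomial in $\log(1/\eps)$, at least for a fixed number of constraints. We show that this is impossible under standard assumptions, and that the degree of difficulty is governed by Slater's condition. Our contributions are the following:
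\begin{enumerate}[leftmargin=*]
\item We prove that a polynomial-size Markov decision process (MDP), with a reward that is affine in two prices, can evaluate any efficiently computable smooth function of these prices together with its gradient, to exponential accuracy (Section~\ref{sec:mdp}).
\item Under Slater's condition for every agent, computing an $\eps$-Nash policy is $\CLS$-complete. Hardness needs only two cooperating agents who meet once and have two budgets each. Among such games, two budgets each is the exact threshold (Section~\ref{sec:slater}).
\item Under the same condition, a Nash policy supported by shared Lagrange multipliers is $\CLS$-complete to find, already with two constraints (Section~\ref{sec:lagrangian}).
\item In the general setting of \citet{alatur}, where only a feasible policy is given, the problem is $\PLS$-hard with five constraints. Unless $\PLS\subseteq\PPAD$, it therefore cannot be reduced to unconstrained equilibrium computation, even in general-sum games (Section~\ref{sec:pls}).
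\end{enumerate}
Our lower bounds use exponentially small $\eps$, as they must in view of the guarantee for coordinate ascent.

\section{Related Work}

\textbf{Constrained Markov Potential Games:} Constrained Markov games are due to \citet{altmanshwartz}. The algorithm of \citet{alatur} extends the unconstrained method of \citet{song}. \citet{jordan24} give an independent learning algorithm under a uniform Slater condition, and \citet{jordan25} analyze a log-barrier method for potential games with playerwise concave constraints. All of these guarantees are polynomial in $1/\eps$. We know of no earlier hardness result for CMPGs with a bounded number of constraints.

\textbf{Constrained Markov Decision Processes:} With one agent, the problem is a linear program in the occupancy measure \citep{altman} and has no duality gap \citep{paternain}. Our hard instances join two such problems by one matrix game of constant size.

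\textbf{Complexity of Equilibria:} The class $\CLS$ \citep{dp} equals $\PPAD\cap\PLS$ and captures stationary points of smooth functions \citep{fghs22}. Its complete problems include mixed equilibria of congestion games \citep{br} and network coordination games \citep{apy}, symmetric equilibria of common-payoff games \citep{gh}, and KKT points of quadratic programs \citep{fghs24}, even with two negative eigenvalues \citep{landscape}. Constrained correlated equilibria of general-sum games are $\PPAD$-complete \citep{bernasconi}. The reductions to these games and programs use polynomially many directly interacting variables or constraints. This resource is missing here: in a tabular cooperative game, fixing a constant number of multipliers leaves a problem that dynamic programming solves.

\textbf{Techniques:} We borrow several ideas. Approximating a square by repeated bisection is in the spirit of \citet{btn} and \citet{yarotsky}. Taking a maximum of local models over shifted grids comes from \citet{fghs24}. Hiding a general computation in a small perturbation of a monotone one resembles the work of \citet{hrubes}. Imitation between players is used by \citet{br}, and our planar drawing of local search follows \citet{hy} and \citet{fghs22}. The new step is to carry out the whole computation inside the Bellman recursion of one MDP.

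\section{Background and Problem Definition}

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$ and $\one=(1,1)$. The unit vectors are $e_j$, and $\|\cdot\|$ is the Euclidean norm. Vector inequalities are coordinatewise.

\subsection{Constrained Markov Potential Games}

A game has $n$ agents, finite state and action sets, a horizon $H$, an initial distribution and transition kernels. It has rewards $r_i$ for $i\in[n]$ and costs $c_j$ for $j\in[k]$, with values in $[0,1]$. Kernels, rewards and costs may depend on the step, the state and the joint action. A policy $\vpi=(\pi_1,\dots,\pi_n)$ consists of independent Markov policies, and $V^{r_i}(\vpi)$ and $V^{c_j}(\vpi)$ denote expected totals. The game has a potential $\Phi$, meaning that
\[
V^{r_i}(\pi_i',\vpi_{-i})-V^{r_i}(\vpi)=\Phi(\pi_i',\vpi_{-i})-\Phi(\vpi)\qquad\text{for all } i,\ \vpi,\ \pi_i'.
\]
A policy is \emph{feasible} if $V^{c_j}(\vpi)\le\alpha_j$ for all $j$, where $\alpha_j\in[0,H]$. We call $\alpha_j-V^{c_j}(\vpi)$ the \emph{slack} of constraint $j$.

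For each agent we are given a set $J_i\subseteq[k]$ such that constraints outside $J_i$ do not depend on $\pi_i$, with $\bigcup_iJ_i=[k]$. The choice $J_i=[k]$ is always allowed.

\begin{assumption}\label{as:feasible}
A feasible policy is given.
\end{assumption}

\begin{assumption}[Slater's condition]\label{as:slater}
A number $\zeta\in(0,1]$ is given such that, for every $i$ and $\vpi_{-i}$, some $\pi_i$ leaves slack at least $\zeta$ in all constraints of $J_i$.
\end{assumption}

\citet{alatur} use Assumption~\ref{as:feasible} for planning, and add the single-constraint case of Assumption~\ref{as:slater} for learning. Our hard instances have the following restricted form.

\begin{definition}[Single-meeting game]
Two agents have a common reward and start in a fixed state $s_0$. The transition out of $s_0$ ignores their actions. The other states form two sets $\mathcal S_1,\mathcal S_2$, each closed under transitions, and only agent $i$'s action matters in $\mathcal S_i$. A constraint is \emph{private} to agent $i$ if its cost at $s_0$ depends only on that agent's action, and its cost on $\mathcal S_{3-i}$ is constant.
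\end{definition}

\subsection{Solution Concepts}

\textbf{Nash Policies:} A feasible $\vpi$ is an \emph{$\eps$-Nash policy} if no agent gains more than $\eps$ by a feasible unilateral deviation. It is a \emph{weak $\eps$-Nash policy} if no agent $i$ gains more than $\eps$ by a deviation that leaves slack at least $\eps$ in all constraints of $J_i$. Every $\eps$-Nash policy is a weak one.

\textbf{Lagrangian Equilibria:} A feasible $\vpi$ and multipliers $\lambda\in\R^k_+$ form an \emph{$\eps$-Lagrangian equilibrium} if every unilateral deviation $\vpi'=(\pi_i',\vpi_{-i})$ satisfies
\begin{equation}\label{eq:lag}
V^{r_i}(\vpi')+\ip{\lambda}{\alpha-V^c(\vpi')}\le V^{r_i}(\vpi)+\eps .
\end{equation}
Then $\vpi$ is an $\eps$-Nash policy. It is also an $\eps$-equilibrium of the unconstrained game with rewards $r_i-\ip{\lambda}{c}$, and $\ip{\lambda}{\alpha-V^c(\vpi)}\le\eps$. This is an approximate form of the normalized equilibrium of \citet{rosen}. It is the target of primal-dual methods with shared multipliers.

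\subsection{Search Problems}

The input lists all tables explicitly. All numbers, including $\eps$ and $\zeta$, are rationals in binary. The potential property and Assumption~\ref{as:slater} are promises, so membership in a class refers to a reduction that is correct on inputs satisfying them.

We use the classes $\PLS$ \citep{jpy}, $\PPAD$ \citep{papadimitriou} and $\CLS=\PPAD\cap\PLS$. The last is hard under cryptographic assumptions \citep{hy}, and $\PLS\not\subseteq\PPAD$ relative to an oracle \citep{bm}.

Call $f:[0,1]^2\to[-2,2]$ \emph{regular} if $\|\nabla f\|\le1$, the gradient is $1$-Lipschitz, and $f$ and $\nabla f$ can be evaluated in polynomial time from the description of $f$. A \emph{$\gamma$-KKT point} is a point $v$ with $\partial_jf(v)\le\gamma$ whenever $v_j<1$, and $\partial_jf(v)\ge-\gamma$ whenever $v_j>0$.

\begin{fact}[\citealp{fghs22}]\label{fact:kkt}
Finding a $\gamma$-KKT point of a regular function is $\CLS$-hard. Conversely, finding an approximate KKT point over a bounded polytope is in $\CLS$ if the function and its gradient have given Lipschitz constants and are computed by arithmetic circuits, with $\max$ gates allowed, that have logarithmically many multiplications on each path.
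\end{fact}

The constants in the definition of regularity are obtained from their instances by shifting and rescaling the objective.

\begin{fact}[\citealp{morioka}]\label{fact:iter}
Let a Boolean circuit compute $C:[M]\to[M]$ with $C(1)>1$. Call $i$ \emph{active} if $C(i)>i$. Finding an active $i$ such that $C(i)$ is not active is $\PLS$-hard.
\end{fact}

\section{What Can a Markov Decision Process Compute?}\label{sec:mdp}

Consider a finite-horizon MDP whose final state carries a label $(\rho,z)\in[-1,1]\times[-1,1]^2$. For a scale $\Lambda$ and a policy $\sigma$, put
\[
R(\sigma)=\Lambda\,\E_\sigma[\rho],\qquad Z(\sigma)=\Lambda\,\E_\sigma[z],\qquad W(p)=\max_\sigma\ R(\sigma)+\ip{p}{Z(\sigma)}.
\]
We think of $Z$ as two resources that are sold at prices $p$. A policy is \emph{$\eta$-optimal at $p$} if it attains $W(p)$ up to $\eta$. The function $W$ is convex. The next theorem shows that, once a quadratic is subtracted, it can be essentially arbitrary.

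\begin{theorem}\label{thm:mdp}
Given a regular $f$ and $\gamma\in(0,\frac12]$, one can compute in polynomial time a labeled MDP $\M$ with two actions and numbers
\[
1\le K\le\Lambda,\qquad 0<\tau\le\frac{\gamma}{16K},\qquad \eta=\frac{\gamma\tau}{48},
\]
such that, for every $v\in[0,1]^2$ and every policy that is $\eta$-optimal at $v$,
\[
\bigl|R+\ip{v}{Z}-K\|v\|^2-f(v)\bigr|\le\frac\gamma4
\qquad\text{and}\qquad
\bigl\|Z-2Kv-\nabla f(v)\bigr\|_\infty\le\frac\gamma4 .
\]
\end{theorem}

The Bellman recursion offers only maxima and averages. We therefore work with \emph{max-sum circuits}. Their leaves are affine functions, and their gates compute $\max\{X,Y\}$ or $aX+bY$ with constants $a,b\ge0$.

The basic example uses the tangents $\ell_b(t)=2bt-b^2=t^2-(t-b)^2$ of the parabola:
\begin{equation}\label{eq:bisect}
A_0=\ell_0,\quad B_0=\ell_1,\qquad A_j=\max\{A_{j-1},B_{j-1}\},\quad B_j=\tfrac12(A_{j-1}+B_{j-1})+4^{-j}.
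\end{equation}
Selecting $\omega_j=0$ or $\omega_j=1$ means replacing the gate $A_j$ by its first or second input.

\begin{lemma}\label{lem:bisect}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item After selecting $\omega_1,\dots,\omega_j$, the nodes $A_j$ and $B_j$ are the tangents at the two endpoints of a dyadic interval $I_j\subseteq[0,1]$ of length $2^{-j}$. These intervals are nested, and every dyadic interval arises from exactly one selection, which we call its \emph{code}.
\item Let $S_{j,\beta}$ be the union of the closed intervals of length $2^{-j}$ whose code ends in $\beta$. For $t\in[0,1]$ and $m\ge j$, the node $A_{m+1}$ is within $4^{-m}$ of $t^2$. After selecting only $\omega_j=\beta$, it is within $4^{-m}$ of $t^2-\dist(t,S_{j,\beta})^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\frac12(\ell_a+\ell_b)+\frac14(a-b)^2=\ell_{(a+b)/2}$. By induction, $B_j$ is the tangent at the midpoint of $I_{j-1}$, and $\omega_j$ chooses one of the two halves. This proves (a).

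All gates are monotone, so the circuit equals the maximum over the selections that remain open. Hence $A_{m+1}=t^2-\dist(t,S\cap2^{-m}\mathbb Z)^2$, with $S=[0,1]$ or $S=S_{j,\beta}$. If $t\notin S$, this distance equals $\dist(t,S)$. Otherwise it is at most $2^{-m}$.
\end{proof}

Part (b) lets a convex function test one bit of the code of its argument, at the price of carrying along a quadratic. These tests can drive a Boolean circuit.

\begin{lemma}\label{lem:envelope}
Let $N=2^q\ge4$, $\Gamma=\{0,\frac1N,\dots,1\}^2$ and $D=[-\frac1{2N},1+\frac1{2N}]^2$. Let a Boolean circuit map each $g\in\Gamma$ to the fixed-point binary coefficients of an affine function $L_g$. Suppose that, for every $p\in D$, the maximum of $L_g(p)$ over $\Gamma$ is attained at some $g$ with $\|g-p\|_\infty\le1/N$.

Then one can compute in polynomial time a number $K_0\ge0$ with the following property. For every $\eta>0$, a max-sum circuit that is within $\eta$ of $K_0\|p\|^2+\max_gL_g(p)$ on $D$ can be built in time polynomial in the input size and $\log(1/\eta)$.
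\end{lemma}

\textbf{Remark:} It is essential that $K_0$ does not depend on $\eta$. This lets us approximate the large quadratic so finely that the gradient of the small perturbation can still be read off. Lemma~\ref{lem:envelope} and Theorem~\ref{thm:mdp} are proved in Appendix~\ref{app:mdp}.

\section{Solving Constrained Markov Potential Games under Slater's Condition}\label{sec:slater}

The proofs for this section are in Appendix~\ref{app:slater}.

\subsection{Nash policies}\label{sec:private}

\begin{theorem}\label{thm:cls}
Under Assumptions~\ref{as:feasible} and~\ref{as:slater}, computing an $\eps$-Nash policy of a CMPG is $\CLS$-complete. It is $\CLS$-hard for single-meeting games with four actions and two private constraints per agent, and with $\zeta=1/120$.
\end{theorem}

\textbf{The Game:} Fix $f$ and $\gamma$, take $\M,K,\Lambda,\tau,\eta$ from Theorem~\ref{thm:mdp}, and put
\begin{equation}\label{eq:eps}
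\delta=\eta/10,\qquad \eps=\delta/(120\Lambda).
\end{equation}
We specify \emph{raw} rewards and costs in $[-60,60]$, with thresholds $0$. Unspecified values are $0$, and short branches are padded to a common horizon. The actual game applies $x\mapsto(x+60)/120$ at every step and has thresholds $H/2$. A gain or slack of $\eps$ thus corresponds to a raw amount of $\delta/\Lambda$.

Choose the least $m$ with $2^{-m}\le\delta/\Lambda$ and read \eqref{eq:bisect} as an MDP $\B$ that starts at $A_{m+1}$. At $A_j$ the agent moves to $A_{j-1}$ or $B_{j-1}$. At $B_j$ it earns $4^{-j}$ and moves to one of these uniformly at random. The final state $B_0$ has reward $-1$ and output $1$, and $A_0$ has reward and output $0$. By Lemma~\ref{lem:bisect}(a), the pairs of expected output and reward of deterministic policies are exactly $(y,-y^2)$ for $y\in2^{-m}\mathbb Z\cap[0,1]$. Every policy is a mixture of deterministic ones, so its pair $(Z',R')$ satisfies $R'\le-(Z')^2$.

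At $s_0$, agent 1 chooses $a\in\{-2,2\}^2$ and agent 2 chooses $b\in\{0,1\}^2$. With probability $1/3$ each, the game then enters $\M$, controlled by agent 1, or one of two copies $\B_1,\B_2$ of $\B$, controlled by agent 2. For $j=1,2$, the raw values are:
\[
\begin{array}{l|ccc}
 & \text{at } s_0 & \text{at the end of }\M & \text{in }\B_j\\ \hline
\text{reward} & \ip{a}{\one+b} & 3(\rho-z_1-z_2) & 3(K/\Lambda)\cdot\text{reward}\\
\text{cost } j & a_j & -3z_j & 0\\
\text{cost } 2+j & b_j & 0 & -3\cdot\text{output}
\end{array}
\]
Write $u=\Lambda\E[a]$ and $v=\E[b]$. The constraints read $u\le Z$ and $v\le Z'$, and $\Lambda$ times the raw value is
\begin{equation}\label{eq:G}
G=R+\ip{v}{Z}-\ip{\one+v}{Z-u}+K(R_1'+R_2').
\end{equation}
Agent 1 responds to $v$ with $u\approx2Kv+\nabla f(v)$. Agent 2 responds to $u$ by maximizing $\ip{u}{v}-K\|v\|^2$. A round of best responses is therefore a projected gradient step on $f$. The next lemma makes this precise.

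\begin{lemma}\label{lem:game}
Suppose that a policy satisfies the four constraints, and that agent 1 cannot raise $G$ by more than $\delta$ while leaving slack $\eps$ in its two constraints. Put $G_0=G-K(R_1'+R_2')-K\|v\|^2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We have $G\le G_0$ and $|G_0-f(v)|\le\gamma/2$.
\item Let $\|d\|_1\le3$, $\|d\|^2\le5$ and $v+\tau d\in[0,1]^2$. Agent 2 has a deviation with mean action $v+\tau d$ that satisfies its two constraints and achieves
\[
G'\ge G_0+\tau\bigl(\ip{\nabla f(v)}{d}-2\gamma\bigr).
\]
If $v+\tau d\in[0,1-\tau]^2$, it leaves slack at least $\eps$ in both.
\end{enumerate}
\end{lemma}

Neither agent can do with fewer constraints.

\begin{proposition}\label{prop:easy}
In a feasible single-meeting game with private constraints, of which one agent has at most one, an $\eps$-Nash policy can be computed in time polynomial in the input size and $\log(1/\eps)$.
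\end{proposition}

\subsection{Lagrangian equilibria}\label{sec:lagrangian}

If the agents must agree on the multipliers, two coupled constraints suffice.

\begin{theorem}\label{thm:lag}
Under Assumption~\ref{as:slater}, an $\eps$-Lagrangian equilibrium exists for every $\eps>0$, and computing one is $\CLS$-complete. It is $\CLS$-hard for single-meeting games with $k=2$, $J_1=J_2=\{1,2\}$ and $\zeta=1/120$.
\end{theorem}

\textbf{Remark:} Under Slater's condition, the duality gap therefore does not deprive primal-dual methods of a target. But no method reaches that target in time polynomial in the input size and $\log(1/\eps)$, unless all of $\CLS$ is solvable in polynomial time. This is so even if either agent alone can make the system safe by a constant margin.

\section{Solving Constrained Markov Potential Games without Slater's Condition}\label{sec:pls}

Assumption~\ref{as:slater} asks each agent to compensate for any behavior of the others, which is rarely possible for collision constraints. Without it the complexity rises. The proofs for this section are in Appendix~\ref{app:pls}.

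\begin{theorem}\label{thm:pls}
Under Assumption~\ref{as:feasible}, computing a weak $\eps$-Nash policy of a CMPG is $\PLS$-complete. In particular, computing an $\eps$-Nash policy is $\PLS$-hard. Hardness holds for single-meeting games with four actions per agent, four private constraints and one coupled constraint, even if the given policy is strictly feasible.
\end{theorem}

We reuse the game of Section~\ref{sec:private}, with the additional constraint $G\ge0$. This confines $v$ to approximately the region $\{f\ge0\}$, while the reward pushes $v$ up and to the right. The next lemma shapes this region into corridors that merge but never split, so that the agents can stop only at a dead end.

\begin{lemma}\label{lem:maze}
From an instance $C$ of Fact~\ref{fact:iter}, one can compute in polynomial time a regular $f$, a number $\kappa\in(0,1/256]$ and a point $v^0$ with $f(v^0)=8\kappa$, such that the following holds. Every $v$ with $f(v)\ge-\kappa$ lies in $[\kappa,1-\kappa]^2$ and satisfies one of these alternatives:
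\begin{enumerate}[label=(\roman*),leftmargin=*]
\item a solution of $C$ can be computed from $v$ in polynomial time;
\item $f(v)\ge\kappa$;
\item $\ip{\nabla f(v)}{d}\ge\kappa$ for some $d\in\{(1,1),(2,-1),(-1,2)\}$.
\end{enumerate}
\end{lemma}

Together, the two classifications say when constraints can be eliminated.

\begin{corollary}\label{cor}
Under Assumption~\ref{as:slater}, computing an $\eps$-Nash policy reduces in polynomial time to computing one Nash equilibrium of an unconstrained potential game, namely a network coordination game. Under Assumption~\ref{as:feasible} alone, no polynomial-time algorithm computes an $\eps$-Nash policy, even with an oracle for a $\PPAD$-complete problem, unless $\PLS\subseteq\PPAD$.
\end{corollary}
\begin{proof}
Nash equilibria of network coordination games are $\CLS$-complete \citep{apy}, so Theorem~\ref{thm:lag} gives the first claim. The class $\PPAD$ is closed under polynomial-time Turing reductions \citep{buss}, so Theorem~\ref{thm:pls} gives the second.
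\end{proof}

\textbf{Remark:} Such an oracle finds approximate fixed points of Lipschitz, efficiently computable maps from a polytope to itself. This includes a step of projected ascent-descent on an ordinary or augmented Lagrangian with bounded multipliers. Unless $\PLS\subseteq\PPAD$, no update rule of this kind has the property that all its approximate fixed points yield Nash policies in all CMPGs. The corollary does not exclude methods that follow a particular path from the feasible policy, as coordinate ascent does.

\section{Conclusion}

We showed that computing Nash policies in tabular CMPGs is $\CLS$-complete under Slater's condition and $\PLS$-hard without it. Both results hold for two cooperating agents and a constant number of constraints, although the unconstrained game, the dual problem and all best responses are then solvable exactly in polynomial time.

For general CMPGs, we leave open the complexity of Nash policies with one, two or three constraints, and of Lagrangian equilibria with one constraint. Our $\PLS$ upper bound is for the weak notion only. We also do not know whether Nash policies, as opposed to Lagrangian equilibria, remain hard when every agent can satisfy all constraints alone.

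\newpage
\appendix
\part*{Supplementary Material}

\section{What Can a Markov Decision Process Compute? (Section~\ref{sec:mdp})}\label{app:mdp}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
We first compute $\max_gL_g$ exactly, using additional leaves of the form $-\dist(t,S_{j,\beta})^2$. We then remove these leaves.

\textbf{1. Binary expansion.} The functions $1$, $(p_1+1)/3$ and $(p_2+1)/3$ form a basis of the affine functions and take values in $[0,1]$ on $D$. Expand $L_g$ in this basis, add a large constant to each coefficient, and write the results in binary. This gives
\[
L_g=L_*+\sum_l o_l(g)\,\mu_l\,\phi_l .
\]
Here $L_*$ is a fixed affine function, each $\mu_l$ is a power of two, and each $\phi_l$ is a basis function. The polynomially many bits $o_l(g)$ are computable from $g$ in polynomial time. Note that $L_*\le L_g$ on $D$.

\textbf{2. Reading the code.} Fix $\nu\in\{0,1,2,3\}^2$ and put
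\[
h=\frac1{4N},\qquad t_i=\frac{Np_i-\nu_i+6}{4N}\quad(i=1,2).
\]
For $p\in D$ we have $t_i\pm h\in[0,1]$. The map $p\mapsto(t_1,t_2)$ sends each $g\in\Gamma$ with $Ng\equiv\nu\pmod4$ to a pair of midpoints of dyadic intervals of length $1/N=4h$. For $j\le q$ and $\beta\in\{0,1\}$, define
\[
\chi_{i,j,\beta}=\max\Bigl\{0,\ 1-h^{-2}\bigl[\dist(t_i+h,S_{j,\beta})^2+\dist(t_i-h,S_{j,\beta})^2\bigr]\Bigr\}\in[0,1].
\]
Let $I$ be a dyadic interval of length $1/N$ that contains $t_i$, and let $\omega$ be its code. We claim:
\begin{enumerate}[label=(\roman*)]
\item $\chi_{i,j,1-\omega_j}=0$;
\item if $t_i$ is within $h$ of the midpoint of $I$, then $\chi_{i,j,\omega_j}=1$.
\end{enumerate}
For (i), the dyadic interval $I_j\supseteq I$ has length at least $4h$, and its interior misses $S_{j,1-\omega_j}$. One of the points $t_i\pm h$ lies in $I_j$ at distance at least $h$ from both ends. For (ii), both points lie in $I\subseteq S_{j,\omega_j}$.

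\textbf{3. Evaluating the Boolean circuit.} Take a Boolean circuit that receives two codes. It outputs the bits $o_l(g)$ if the two midpoints are the image of some $g\in\Gamma$, and outputs zeros otherwise. Push all negations to the inputs, and replace the literal ``bit $j$ of code $i$ equals $\beta$'' by $\chi_{i,j,\beta}$. Replace OR by $\max\{X,Y\}$ and AND by $\max\{0,X+Y-1\}$. These operations are monotone, preserve $[0,1]$, and are correct on $\{0,1\}$. Call the outputs $\tilde o_l$ and set
\[
E_\nu=L_*+\sum_l\mu_l\max\{0,\ \tilde o_l+\phi_l-1\}.
\]
By (i), the inputs are dominated by the true literals of a pair of codes. Monotonicity then gives $E_\nu\le\max_gL_g$ on $D$. By (i) and (ii), $E_\nu(p)=L_g(p)$ whenever $Ng\equiv\nu\pmod 4$ and $\|g-p\|_\infty\le1/N$. The hypothesis of the lemma now yields $\max_\nu E_\nu=\max_gL_g$ on $D$.

\textbf{4. Adding the quadratic.} For each node $X$ of this circuit, we define $K_X\ge0$ and a node computing $X+K_X\|p\|^2$.
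\begin{itemize}
\item An affine leaf has $K_X=0$.
\item A leaf $-\dist(t,S)^2$, where $t=p_i/4+\text{const}$, has $K_X=1/16$. Indeed, $X+\|p\|^2/16$ is the sum of $t^2-\dist(t,S)^2$, the term $p_{3-i}^2/16$ and an affine function.
\item A gate $aX+bY$ has the coefficient $aK_X+bK_Y$.
\item A gate $\max\{X,Y\}$ with $K_X\ge K_Y$ has the coefficient $K_X$. We add $(K_X-K_Y)\|p\|^2$ to its second input.
\end{itemize}
Also, $p_i^2$ equals $16t_i^2$ plus an affine function. Let $K_0$ be the coefficient of the output.

We now have a circuit for $K_0\|p\|^2+\max_gL_g$. It has polynomial size and nonnegative weights of polynomial bit length. Its only non-affine leaves are $t^2$ and $t^2-\dist(t,S_{j,\beta})^2$, where $t$ is affine in $p$ and lies in $[0,1]$ on $D$. Nothing so far depends on $\eta$. A uniform error in these leaves is amplified by a computable factor of at most $2^{\mathrm{poly}}$. It remains to replace them by the circuits of Lemma~\ref{lem:bisect}(b), with $m=\mathrm{poly}+\lceil\log_2(1/\eta)\rceil$.
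\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mdp}]
Let $N$ be the least power of two with $N\ge176/\gamma$, and let $\theta=1/(100N^2)$. For $g\in\Gamma$, round $f(g)$ and the entries of $\nabla f(g)$ to binary numbers $\hat f_g$ and $\hat d_g$, with errors at most $\theta$. Define
\[
m_g(p)=\hat f_g+\ip{\hat d_g}{p-g}-10\|p-g\|^2,\qquad \tilde f=\max_{g\in\Gamma}m_g .
\]
On $D$, rounding changes each $m_g$ by at most $4\theta$.

\textbf{1. The maximum is attained nearby.} Let $p\in D$ and let $g'$ be a nearest grid point, so that $\|p-g'\|^2\le1/(2N^2)$. Suppose that $\Delta=\|p-g\|>1/N$. Then $\|g-g'\|\le2\Delta$, and smoothness gives
\begin{align*}
f(g)+\ip{\nabla f(g)}{p-g}&\le f(g')+\ip{\nabla f(g')}{p-g'}+\tfrac12\|g-g'\|^2+\|g-g'\|\,\|p-g'\|\\
&\le f(g')+\ip{\nabla f(g')}{p-g'}+4\Delta^2 .
\end{align*}
Hence $m_g(p)-m_{g'}(p)\le4\Delta^2+8\theta-5\Delta^2<0$. Every maximizer therefore satisfies $\|p-g\|\le1/N$.

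It follows that $|\tilde f(v)-f(v)|\le11/N^2\le\gamma/8$ for $v\in[0,1]^2$. Moreover, if $\|p-v\|\le1/(2N)$ and $g$ is a maximizer at $p$, then
\[
|\partial_jm_g(p)-\partial_jf(v)|\le\theta+\|g-v\|+20\|p-g\|\le22/N\le\gamma/8 .
\]
Integrating along a segment, we obtain
\begin{equation}\label{eq:quot}
\bigl|\tilde f(v+te_j)-\tilde f(v)-t\,\partial_jf(v)\bigr|\le|t|\gamma/8\qquad\text{for }|t|\le1/(2N).
\end{equation}

\textbf{2. The circuit.} The functions $L_g=m_g+10\|p\|^2$ are affine and satisfy the hypothesis of Lemma~\ref{lem:envelope}. Put
\[
K=K_0+10,\qquad\tau=\min\Bigl\{\frac1{2N},\frac{\gamma}{16K}\Bigr\},\qquad\eta=\frac{\gamma\tau}{48}.
\]
The lemma provides a max-sum circuit within $\eta$ of $K\|p\|^2+\tilde f(p)$ on $D$.

\textbf{3. The MDP.} Insert copy gates so that the leaves have level $0$ and each gate reads only from the level below it. Let $l$ be the level of the output. Choose $\Theta\ge K$ that bounds $a+b$ at all sum gates and the absolute values of all leaf coefficients.

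The states are the nodes and an absorbing null state with label $0$. The process starts at the output. At a max gate, the agent picks an input and moves there with probability $1/\Theta$. At a gate $aX+bY$, it moves to $X$ and $Y$ with probabilities $a/\Theta$ and $b/\Theta$. The remaining probability goes to the null state. A leaf $c_0+\ip{c}{p}$ has label $(c_0,c)/\Theta$.

By backward induction, the optimal expectation of $\rho+\ip{p}{z}$ from a node of level $j$ is $\Theta^{-(j+1)}$ times the value of the node. With $\Lambda=\Theta^{l+1}$, the function $W$ is therefore the output of the circuit.

\textbf{4. Nearly optimal policies.} Let a policy be $\eta$-optimal at $v$. The first claim holds with error $2\eta+\gamma/8\le\gamma/4$. For the second, using the same policy at the prices $v\pm\tau e_j\in D$ gives
\[
W(v\pm\tau e_j)\ge W(v)-\eta\pm\tau Z_j .
\]
Together with step 2 and \eqref{eq:quot}, this yields
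\[
\pm\bigl(Z_j-2Kv_j-\partial_jf(v)\bigr)\le K\tau+\frac\gamma8+\frac{3\eta}\tau\le\frac\gamma4. \qedhere
\]
\end{proof}

\section{Solving Constrained Markov Potential Games under Slater's Condition (Section~\ref{sec:slater})}\label{app:slater}

\subsection{Membership in $\CLS$}

We use a standard quadratic penalty to reduce the computation of an $\eps$-Lagrangian equilibrium to Fact~\ref{fact:kkt}. This proves existence, and membership for both Theorem~\ref{thm:cls} and Theorem~\ref{thm:lag}. We may assume that $\eps\le1$ and $k\ge1$.

\textbf{1. The penalized potential.} Fix any policy $\vpi^0$. Switching the agents one at a time shows that, up to a constant,
\begin{equation}\label{eq:potential}
\Phi(\vpi)=\sum_{i=1}^n\bigl[V^{r_i}(\vpi_{\le i},\vpi^0_{>i})-V^{r_i}(\vpi_{<i},\vpi^0_{\ge i})\bigr].
\end{equation}
Put $B=2(H+1)/\zeta$ and $\theta=\min\{\zeta/2,\ \eps/(2kB)\}$. Define
\[
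\Psi(\vpi)=\Phi(\vpi)-\frac{B}{2\theta}\sum_j\bigl(V^{c_j}(\vpi)-\alpha_j+\theta\bigr)_+^2,\qquad
\lambda_j(\vpi)=\frac B\theta\bigl(V^{c_j}(\vpi)-\alpha_j+\theta\bigr)_+ .
\]
Totals of the reward $r_i-\ip{\lambda(\vpi)}{c}$ are bounded in absolute value by $U=H(1+kB(H+1)/\theta)$. Let $A$ be the largest number of actions of an agent. We maximize $\Psi$ over the polytope of policies that give every action probability at least $\xi=\eps/(8HUA)$.

Each value function is a multi-affine polynomial in the policy. Multiplying the transition matrices in a balanced tree computes it with $O(\log(nH))$ multiplications on each path. Its partial derivatives are differences of two such evaluations. After padding, $\Psi$ and $\nabla\Psi$ thus have circuits as required in Fact~\ref{fact:kkt}, and their Lipschitz constants are at most $2^{\mathrm{poly}}$.

Let $p_{\min}$ be the least positive initial or transition probability. On our polytope, every state that some policy can reach at a given step is reached with probability at least $d_{\min}=(p_{\min}\xi^n)^H$. A KKT point of inverse-exponential accuracy is a policy $\vpi$ such that
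\[
\ip{\nabla\Psi(\vpi)}{\vpi'-\vpi}\le d_{\min}\,\eps/(4H)
\]
for all $\vpi'$ in the polytope. Fix such a $\vpi$, and let $\lambda=\lambda(\vpi)$.

\textbf{2. Best responses.} Let $Q$ be agent $i$'s action-value function under $\vpi$ for the reward $r_i-\ip{\lambda}{c}$, averaged over the other agents' actions. Let $\vpi'$ differ from $\vpi$ only in $\pi_{i,h}(\cdot|s)$. By the potential property, the left side above equals
\[
\Pr\nolimits_{\vpi}[s_h=s]\cdot\ip{Q_h(s,\cdot)}{\pi'_{i,h}(\cdot|s)-\pi_{i,h}(\cdot|s)}.
\]
At every reachable state, each action therefore has advantage at most $\eps/(4H)+2UA\xi=\eps/(2H)$. By the performance difference identity, no deviation of agent $i$ raises $V^{r_i}-\ip{\lambda}{V^c}$ by more than $\eps/2$.

\textbf{3. Feasibility and complementarity.} Apply this to the deviation from Assumption~\ref{as:slater}. It gives
\[
\sum_{j\in J_i}\lambda_j\bigl(V^{c_j}(\vpi)-\alpha_j+\zeta\bigr)\le H+1 .
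\]
If $\lambda_j>0$, the bracket is at least $\zeta-\theta\ge\zeta/2$. Hence $\lambda_j\le B$ for all $j$, which means that $V^{c_j}(\vpi)\le\alpha_j$. Finally, $\lambda_j>0$ implies that the slack is below $\theta$, so $\ip{\lambda}{\alpha-V^c(\vpi)}\le kB\theta\le\eps/2$. Adding this to the bound of step 2 gives \eqref{eq:lag}. \qed

\subsection{Hardness of Nash policies}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
(a) Since $R_j'\le-(Z_j')^2\le-v_j^2$, we have $G\le G_0$. Put
\[
\Delta=\bigl[W(v)-R-\ip{v}{Z}\bigr]+\ip{\one+v}{Z-u},
\]
which is a sum of two nonnegative terms. Agent 1 can switch to a policy $\sigma^*$ that is optimal at $v$, with $u=Z(\sigma^*)-\delta\one\in[-2\Lambda,2\Lambda]^2$. This leaves slack $\eps$ and, by \eqref{eq:G}, raises $G$ by at least $\Delta-4\delta$. Hence $\Delta\le5\delta\le\eta$.

Agent 1's policy is thus $\eta$-optimal at $v$, and $\|Z-u\|_\infty\le\ip{\one+v}{Z-u}\le\gamma/4$. Theorem~\ref{thm:mdp} gives $|G_0-f(v)|\le\gamma/2$ and
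\begin{equation}\label{eq:u}
\|u-2Kv-\nabla f(v)\|_\infty\le\gamma/2 .
\end{equation}

(b) Let $w=v+\tau d$. Let $y_j$ be the least multiple of $2^{-m}$ that is at least $\min\{1,w_j+\delta/\Lambda\}$. Agent 2 plays mean action $w$ and the policy with output $y_j$ in $\B_j$. This satisfies its constraints, with slack at least $\eps$ if $w_j\le1-\tau$.

We have $y_j-w_j\le2\delta/\Lambda$ and $K\le\Lambda$, so $K\|y\|^2\le K\|w\|^2+8\delta$. The part of $G$ that depends on agent 2 is $\ip{u}{v}+K(R_1'+R_2')$. Using \eqref{eq:u}, we get
\begin{align*}
G'&\ge G_0+\tau\ip{u-2Kv}{d}-K\tau^2\|d\|^2-8\delta\\
&\ge G_0+\tau\Bigl(\ip{\nabla f(v)}{d}-\frac{3\gamma}2-\frac{5\gamma}{16}-\frac\gamma{60}\Bigr).
\end{align*}
The three error terms sum to less than $2\gamma$.
\end{proof}

\begin{proof}[Proof of hardness in Theorem~\ref{thm:cls}]
In the game of Section~\ref{sec:private}, agent 1 obtains raw slack at least $1$ by playing $a=(-2,-2)$. Agent 2 does so by playing $b=0$ and $Z'=\one$. Thus both assumptions hold, with $J_1=\{1,2\}$, $J_2=\{3,4\}$ and $\zeta=1/120$.

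Take an $\eps$-Nash policy. Lemma~\ref{lem:game} applies, and agent 2 cannot raise $G$ by more than $\delta$. With $d=\pm e_j$ we obtain
\begin{equation}\label{eq:stat}
\pm\partial_jf(v)\le2\gamma+\delta/\tau\qquad\text{whenever }v\pm\tau e_j\in[0,1]^2 .
\end{equation}
Move each coordinate of $v$ that is closer than $\tau$ to $0$ or $1$ onto that value. This changes the gradient by at most $\sqrt2\,\tau\le\gamma/8$. Since $\delta/\tau=\gamma/480$, the result is a $3\gamma$-KKT point of $f$. Fact~\ref{fact:kkt} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
We may assume that agent 2 has exactly one constraint. Let $x,y$ be the mixed actions at $s_0$, and let $\sigma_1,\sigma_2$ be the later policies. The value has the form $x^\top Py+R_1(\sigma_1)+R_2(\sigma_2)$. Agent 2's constraint has the form $\ip{c}{y}+C_2(\sigma_2)\le\alpha$. Define
\[
g(y)=\max_{(x,\sigma_1)\text{ feasible}}x^\top Py+R_1(\sigma_1),\qquad
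\varphi(t)=\max\{R_2(\sigma_2):C_2(\sigma_2)\le\alpha-t\}.
\]
Both are linear programs in occupancy measures. Let $I$ be the interval of $t\in[\min_ac_a,\max_ac_a]$ on which $\varphi$ is defined, and put
\[
\psi(t)=\varphi(t)+\max\{g(y):\ip{c}{y}=t\}.
\]
Since $g$ is convex, the last maximum is attained at a vertex, which has support of size at most two. Hence $\psi(t)$ and a policy attaining it are computable in polynomial time.

For a fixed feasible $(x,\sigma_1)$, consider
\[
\vartheta(t)=\varphi(t)+R_1(\sigma_1)+\max\{x^\top Py:\ip{c}{y}=t\}.
\]
This function is concave, is at most $\psi$, and its maximum is agent 2's best-response value. It is $L$-Lipschitz for a computable $L=2^{\mathrm{poly}}$ that is independent of $(x,\sigma_1)$. Indeed, the slopes of $\varphi$ are difference quotients between deterministic policies, and those of the last term are at most the inverse of the least nonzero gap between entries of $c$.

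Put a uniform grid on $I$ with spacing at most $\eps/L$, including the endpoints. Binary search finds a local maximum $t^*$ of $\psi$ on this grid: compare the two middle points and keep the half containing the larger value. Output a policy attaining $\psi(t^*)$. Agent 1 responds optimally. The associated $\vartheta$ equals $\psi$ at $t^*$, so $t^*$ is also a local maximum of $\vartheta$ on the grid. By concavity, $\vartheta$ has a maximizer within one grid step of $t^*$. Agent 2 therefore gains at most $\eps$.
\end{proof}

\subsection{Hardness of Lagrangian equilibria}

\begin{proof}[Proof of hardness in Theorem~\ref{thm:lag}]
We keep \eqref{eq:eps} and the normalization of raw values, which does not affect the multipliers. At $s_0$, agent 1 chooses $a\in\{-3,3\}^2$. Agent 2 chooses $b\in\{0,1\}^2$ and a brake $\beta\in\{0,1\}$. The raw reward and costs are
\[
\ip{a}{\one+b}+\frac K\Lambda\ip{\one}{b}-40\beta
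\qquad\text{and}\qquad a_j+\frac K\Lambda b_j-6\beta\quad(j=1,2).
\]
Agent 1 then runs $\M$, with final reward $\rho-z_1-z_2$ and costs $-z_j$. Either $a=(-3,-3)$ or $\beta=1$ guarantees raw slack at least $1$ in both constraints, so $\zeta=1/120$.

Consider an $\eps$-Lagrangian equilibrium. Write $u=\Lambda\E[a]$, $v=\E[b]$, $w=\Lambda\E[\beta]$ and $\lambda=\one+p$. Multiplied by $\Lambda$, the raw slack is $s=Z-u-Kv+6w\one\ge0$, and the raw Lagrangian is
\[
R+\ip{p}{Z}+\ip{u}{v-p}-K\ip{p}{v}-\bigl(40-6\ip{\one}{\lambda}\bigr)w .
\]
No unilateral deviation raises it by more than $\delta$, and $\ip{\lambda}{s}\le\delta$. Note that $\delta<1/100$.

\textbf{1. The brake is hardly used.} Suppose that $p_j>2$. Lowering $u_j$ to $-3\Lambda$ gains at least $u_j+3\Lambda$, so $u_j\le-3\Lambda+\delta$. Then $s_j\ge\Lambda-\delta$, which contradicts $\lambda_js_j\le\delta$. Hence $\lambda\le3\cdot\one$, and releasing the brake shows that $w\le\delta/4$.

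\textbf{2. The multipliers track $v$.} Feasibility gives $u_j\le2\Lambda$. Raising $u_j$ by $\Lambda$ shows that $v_j-p_j\le\delta/\Lambda$. Hence $\lambda_j\ge1/2$ and $s_j\le2\delta$, and so $u_j\ge-2\Lambda-2\delta$. Lowering $u_j$ by $\Lambda/2$ now shows that $p_j-v_j\le2\delta/\Lambda$.

\textbf{3. Stationarity.} Agent 1's policy in $\M$ is $\delta$-optimal at $p$. All policies have $\|Z\|_\infty\le\Lambda$, so it is $9\delta$-optimal at $v$, and Theorem~\ref{thm:mdp} applies. Since
\[
u-Kp=(Z-2Kv)+K(v-p)+6w\one-s,
\]
we get $\|u-Kp-\nabla f(v)\|_\infty\le\gamma/4+4\delta\le\gamma/2$. Moving $v$ to $v\pm\tau e_j$ changes the Lagrangian by $\pm\tau(u_j-Kp_j)$. This gives \eqref{eq:stat}, and we conclude as before.
\end{proof}

\section{Solving Constrained Markov Potential Games without Slater's Condition (Section~\ref{sec:pls})}\label{app:pls}

\begin{proof}[Proof of Lemma~\ref{lem:maze}]
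\textbf{1. The corridors.} For integers $x,y$, the cell $(x,y)$ is the square $[x,x+1]\times[y,y+1]$. For each active $i$, declare the following cells \emph{free}:
\begin{itemize}
\item the column cells $(3i,y)$ with $1\le y\le3i$;
\item the row cells $(x,3i)$ with $3i\le x\le3C(i)$, except when $x=3j+1$ for an active $j>i$.
\end{itemize}
All other cells are \emph{blocked}. We establish three properties of $2\times2$ blocks of cells.

\emph{There is no checkerboard.} Every free cell has a coordinate divisible by $3$. Two diagonally adjacent free cells must therefore be $(3j,3i\pm1)$ and $(3j\pm1,3i)$, with independent signs. The second belongs to the row of $i$, so $i\le j\le C(i)$. Hence the cell $(3j,3i)$ of the same block is free too.

\emph{The upper right cell is never the only blocked one.} Otherwise, by the previous paragraph, the lower left cell is $(3j,3i)$. As $(3j,3i+1)$ is free, $j$ is active and $j>i$. But then $(3j+1,3i)$ is blocked.

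\emph{If the lower left cell is the only free one, it yields a solution.} A column cell below the top of its column has a free upper neighbor, and the top cell is a row cell. A row cell $(x,3i)$ with $x<3C(i)$ has a free right neighbor, unless $x=3j$ for an active $j>i$. In that case it has a free upper neighbor. The cell $(3C(i),3i)$ has a free upper neighbor if $C(i)$ is active. The only remaining case is the cell $(3C(i),3i)$ with $i$ active and $C(i)$ not active.

\textbf{2. Smoothing.} Let $s(t)=2(t+\frac12)^2$ on $[-\frac12,0]$ and $s(t)=1-2(\frac12-t)^2$ on $[0,\frac12]$. Extend $s$ by $0$ on the left and $1$ on the right. It is continuously differentiable, with
\[
2\min\{s,1-s\}\le s'\le2
\]
and $|s''|\le4$ almost everywhere. Define
\[
F(p)=\sum_{(x,y)\text{ free}}\bigl[s(p_1-x)-s(p_1-x-1)\bigr]\bigl[s(p_2-y)-s(p_2-y-1)\bigr].
\]
Let $c$ be an integer point nearest to $p$, and let $s_j=s(p_j-c_j)$. Then $F(p)$ is the bilinear interpolation, in $(s_1,s_2)$, of the indicators of the four cells around $c$. In particular, $F$ is computable in polynomial time, takes values in $[0,1]$, and has $|\partial_jF|\le2$. Almost everywhere $|\partial_{jj}F|\le4$ and $|\partial_{12}F|\le8$, so $\nabla F$ is $12$-Lipschitz. Put
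\[
T=3M+2,\qquad f(v)=\frac{F(Tv)-1/2}{16T^2},\qquad\kappa=\frac1{256T^2}.
\]
Then $f$ is regular. If $Tv^0$ is the center of the free cell $(3,1)$, then $f(v^0)=8\kappa$.

\textbf{3. The alternatives.} Let $f(v)\ge-\kappa$ and $p=Tv$, so that $F(p)\ge1/4$. Some cell around $c$ is free. Hence $p\in[\frac12,T-\frac12]^2$ and $v\in[\kappa,1-\kappa]^2$.

If only the lower left cell around $c$ is free, (i) holds. If $F(p)\ge3/4$, (ii) holds. Otherwise $F(p)\in[\frac14,\frac34]$. As there is no checkerboard, $F$ or $1-F$ is a product of one or two factors, each equal to $s_j$ or $1-s_j$ for its own coordinate $j$. Every factor is at least $1/4$, and some factor is at most $7/8$. In that coordinate,
\[
|\partial_jF(p)|\ge\tfrac14\cdot2\cdot\tfrac18=\tfrac1{16}.
\]
Both partial derivatives can be negative only for $F=(1-s_1)(1-s_2)$ or $F=1-s_1s_2$, and these two patterns have been excluded. So one of the three directions $d$ has $d_j\,\partial_jF(p)\ge|\partial_jF(p)|$ for both $j$. It satisfies $\ip{\nabla f(v)}{d}\ge1/(256T)\ge\kappa$, which is (iii).
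\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pls}]
\textbf{1. Membership.} Choose a multiple $Q$ of the denominators in the given policy, with $Q\ge8H^2A/\eps$, where $A$ is the largest number of actions of an agent. Rounding one agent's action distributions to multiples of $1/Q$ changes every value by at most $\eps/4$.

The search space consists of the feasible policies on this grid. The search starts at the given policy, and its objective is \eqref{eq:potential}. To find a neighbor, solve for each agent $i$ the linear program for its best response with slack $\eps$ in $J_i$. If some response gains more than $\eps$, round it to the grid. The resulting policy is feasible and has larger potential. A policy without such a neighbor is a weak $\eps$-Nash policy.

\textbf{2. The hard instance.} Take $f,\kappa,v^0$ from Lemma~\ref{lem:maze}, and build the game of Section~\ref{sec:private} with $\gamma=\kappa/4$. Add a fifth constraint whose raw cost is the negative of the raw reward of that game. It reads $G\ge0$, and has slack at least $\eps$ exactly when $G\ge\delta$. Then add $5\ip{\one}{b}/\Lambda$ to the raw reward at $s_0$. The common objective, multiplied by $\Lambda$, becomes
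\[
G+5\ip{\one}{v},
\]
and we set $J_1=\{1,2,5\}$ and $J_2=\{3,4,5\}$.

For the initial policy, let $v=v^0$. Agent 1 acts optimally at $v^0$ in $\M$, which requires only dynamic programming, and plays $u=Z-\gamma\one$. Agent 2 takes for $Z_j'$ the least multiple of $2^{-m}$ strictly above $v_j^0$. The private constraints hold strictly. By Theorem~\ref{thm:mdp} and \eqref{eq:G},
\[
G\ge f(v^0)-\gamma/4-4\gamma-4\delta>0,
\]
since $f(v^0)=32\gamma$. The policy is therefore strictly feasible.

\textbf{3. Decoding.} Take a weak $\eps$-Nash policy. A deviation of agent 1 that raises $G$ by more than $\delta$ gains more than $\eps$ and leaves slack at least $\eps$ in the fifth constraint. So Lemma~\ref{lem:game} applies, and
\[
f(v)\ge G_0-\gamma/2\ge G-\gamma/2\ge-\kappa .
\]
Suppose that alternative (i) of Lemma~\ref{lem:maze} fails. Take $d=(1,1)$ in case (ii), and the given $d$ in case (iii). Since $3\tau\le\kappa$, we have $v+\tau d\in[0,1-\tau]^2$. Consider the deviation of agent 2 from Lemma~\ref{lem:game}(b). It leaves slack at least $\eps$ in that agent's private constraints. As $\|\nabla f\|\le1$, it satisfies $G'\ge G_0-4\tau$. Furthermore,
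\[
G'\ge\kappa-\gamma/2-4\tau\ge\delta\ \text{ in case (ii)},\qquad
G'\ge G_0+\tau(\kappa-2\gamma)\ge2\gamma\tau\ge\delta\ \text{ in case (iii)}.
\]
Thus it leaves slack at least $\eps$ in the fifth constraint as well. Because $\ip{\one}{d}\ge1$ and $G_0\ge G$, it raises the objective by at least $5\tau-4\tau>\delta$. This contradicts the weak Nash property. Hence (i) holds, and $v$ yields a solution of $C$. Fact~\ref{fact:iter} completes the proof.
\end{proof}

\end{document}
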